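# Short Proofs of the Misspecification and Regret Bounds in Quantum Kernel Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main regret theorem of Huang, Tan and Jose (2026) for quantum kernel bandits with random Fourier features (RFF), with its stated constants. Its core is one observation: a sampled feature removes, on average, half of the squared modulus of one Fourier coefficient of the reward. This replaces the empirical-process theorem behind the original proof. It also improves the dependence on the spectrum from $|\Omega|$ to $\sqrt{|\Omega|}$. We prove the companion theorem on projected quantum kernels by comparing the volumes of a ball and an ellipsoid. No approximation, concentration or regret theorem is used as a black box.

## 1 Introduction

Tuning a quantum circuit from noisy measurements is a sequential decision problem. Its mean reward lies in the reproducing kernel Hilbert space (RKHS) of a quantum kernel, whose dimension can reach $4^n$ on $n$ qubits. Huang, Tan and Jose (2026), henceforth HTJ, replace this space by a smaller surrogate. Their Theorem 2 bounds the misspecification error of linear projected quantum kernels (LPQKs). Their Theorem 3, the main regret result, bounds the error of an RFF surrogate and the resulting regret of SquareCB.

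Each proof imports its central estimate:

- The LPQK bound identifies a Beta distribution and invokes its sub-Gaussianity with the sharp constant.
- The RFF bound invokes the uniform approximation theorem of Rahimi and Recht (2008), which rests on bounded differences and Rademacher averages. Applying it requires recentering the features and estimating a mixture norm.

We remove both dependencies. This paper contributes the following:

- **Approximation by Planar Projections:** We build the RFF approximant one feature at a time and bound all moments of its error in one computation (Lemma 2). The argument covers both the sampling rule under which HTJ state their theorem and the different rule under which they prove it.
- **Regret from the Second Moment:** The regret bound needs only the mean squared approximation error, so no failure event enters. We include the standard bandit calculation in full.
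- **Concentration by Volume:** The LPQK tail bound is the volume ratio of an ellipsoid to a ball (Lemma 1).

**Related Works:** RFF are due to Rahimi and Recht (2007), and Landman et al. (2022) and Sweke et al. (2023) study them for quantum models. Projecting a residual along random directions is the idea of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). The closest precedent for Lemma 2 is Griebel and Oswald (2017), who prove $\mathcal O(1/D)$ mean squared error for random dictionaries in Hilbert space using a relaxed iteration. For Fourier features the plain iteration decouples across frequencies, which gives all moments at once.

The inequality in Lemma 1 is known. Dasgupta and Gupta (2003) derive it by passing to Gaussian variables and optimizing a moment generating function. Marchal and Arbel (2017) prove sharp sub-Gaussianity of the Beta law through a differential equation. Our proof adapts the cone argument for spherical caps in Ball (1997).

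The bandit calculation is not new. It combines inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with the analysis of the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Regularizing by a Gram matrix to remove the dependence on coefficient norms appears in Gaillard et al. (2018).

## 2 Problem Setting

### 2.1 Quantum Kernel Bandits

Let $\mathcal X\subset\mathbb R^d$ be a set of $K$ actions, and let $\rho(x)$ be a pure $n$-qubit state for each $x$. The fidelity kernel is $\kappa_Q(x,x')=\operatorname{Tr}[\rho(x)\rho(x')]$. In round $t$ the learner plays $x_t$ and sees a reward $y_t$ with conditional mean $f^*(x_t)$, where $f^*\in\mathcal H_{\kappa_Q}$. With $x^*$ a maximizer of $f^*$, the regret is
$$R_T=\sum_{t=1}^T\big(f^*(x^*)-f^*(x_t)\big).$$
For regret statements we assume $y_t\in[0,1]$, as HTJ do in their Appendix E.1. Throughout, $B>0$, $0<\delta<1$, and $\|\cdot\|_\infty$ is the maximum norm on $\mathcal X$.

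We use the usual description of a finite-dimensional RKHS. If $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$, then $\mathcal H_\kappa$ consists of the functions $\langle w,\psi(\cdot)\rangle$, and the norm of a function is the least $\|w\|_2$ representing it. In particular, $\dim\mathcal H_{\kappa_Q}\le4^n$.

### 2.2 Surrogate Models

**Projected kernels.** For a set $s$ of qubits, let $\rho^s(x)$ be the reduced state and put $\kappa_Q^s(x,x')=\operatorname{Tr}[\rho^s(x)\rho^s(x')]$. For $1\le b<n$, the summed LPQK $\kappa_{\mathbb S_b}$ is the average of $\kappa_Q^s$ over $|s|\le b$.

**Random Fourier features.** Here $\kappa_Q$ is shift-invariant with a finite frequency set $\Omega$:
$$\kappa_Q(x,x')=\sum_{\omega\in\Omega}c_\omega\cos\big(\omega\cdot(x-x')\big),\qquad c_\omega\ge0,\quad\sum_\omega c_\omega=1.\tag{1}$$
Let $V_D$ be the span of $D$ independent features $\cos(\omega_j\cdot x+\beta_j)$, where $\omega_j$ has law $q$ and the phase $\beta_j$ is independent of $\omega_j$. We allow both rules of HTJ:

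- *Spectral rule* (their Section 3.2): $q=c$, and $\beta_j$ is uniform on $[0,2\pi]$.
- *Uniform rule* (their Appendix E.2): $q$ is uniform on $\Omega$, and $\beta_j$ is uniform on $\{0,-\pi/2\}$. The constant function is added to $V_D$.

Write $B_{\mathcal X}=\max_x\|x\|_2$ and $\omega_{\max}=\max_\omega\|\omega\|_2$.

## 3 Bounding Model Misspecification and Regret

### 3.1 Linear Projected Quantum Kernels

**Theorem 1** (HTJ, Theorem 2).

*(i) $\mathcal H_{\kappa_{\mathbb S_b}}\subseteq\mathcal H_{\kappa_Q}$.*

*(ii) Let $f^*(x)=\operatorname{Tr}[H\rho(x)]$, with $H$ uniform on the sphere of Hermitian operators of Hilbert–Schmidt norm $B$. With probability at least $1-\delta$,*
$$\varepsilon_b:=\inf_{f\in\mathcal H_{\kappa_{\mathbb S_b}}}\|f-f^*\|_\infty\le B\sqrt{p+\sqrt{\frac{\log(1/\delta)}{4^n}}},\qquad p:=1-\frac1{4^n}\sum_{w=0}^b\binom nw3^w.$$
*If $(b+1)/n\ge3/4$, then $p\le\exp\big(-\frac{8n}3(\frac{b+1}n-\frac34)^2\big)$.*

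The proof is in Appendix A. The observables that put too much mass on high-weight Pauli strings all lie in one ellipsoid of small volume.

### 3.2 RFF-Based SquareCB

**Theorem 2** (HTJ, Theorem 3). *Assume (1) and $\|f^*\|_{\mathcal H_{\kappa_Q}}\le B$. Under either sampling rule, the following hold.*

*(i) For every $D\ge1$, with probability at least $1-\delta$ some $\tilde f\in V_D$ satisfies*
$$\|f^*-\tilde f\|_\infty<\varepsilon_D:=\frac{4B|\Omega|}{\sqrt D}\Big(\sqrt{\log\tfrac1\delta}+4B_{\mathcal X}\omega_{\max}\Big).$$

*(ii) SquareCB achieves*
$$\begin{aligned}\mathbb E[R_T]\le\min\Big\{&2\sqrt{4^nKT\log\big(1+\tfrac T{4^n}\big)},\\&2\sqrt K\,T^{3/4}\sqrt{\log T}+20\sqrt K\,T^{3/4}B|\Omega|\big(\sqrt{\log T}+4B_{\mathcal X}\omega_{\max}\big)\Big\},\end{aligned}\tag{2}$$
*where the expectation is over the features, actions and rewards.*

The proof is in Appendix B. As in HTJ, the minimum reflects a choice of model: the first term is for the full model, and the second is for $V_D$ with $D=\lceil\sqrt T\rceil$. Appendix B.4 shows that spectral RFF with large $D$ also attain the first term.

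**Sharper Bounds.** The proof gives more than is stated. For $\delta\le1/e$, the error in (i) is less than $B\sqrt{2|\Omega|\log(1/\delta)/D}$. For $T\ge2$, the second term of (2) can be replaced by
$$2\sqrt K\,T^{3/4}\big(\sqrt{\log T}+B\sqrt{|\Omega|}\big).\tag{3}$$
Neither bound involves the radii $B_{\mathcal X}$ and $\omega_{\max}$.

## 4 Conclusion

Both misspecification bounds of HTJ follow from Euclidean geometry: successive planar projections for RFF, and one volume comparison for LPQKs. The mean squared error of the RFF construction then gives the regret bound directly. Appendix C records the limits of these arguments.

## Appendix A: Proof of Theorem 1

### A.1 Proof of Theorem 1 (i)

For a Pauli string $P$, put $f_P(x)=\operatorname{Tr}[P\rho(x)]$. The Pauli strings on $s$, divided by $2^{|s|/2}$, form an orthonormal basis of the Hermitian operators on $s$. By Parseval,
$$\kappa_Q^s(x,x')=2^{-|s|}\sum_{\operatorname{supp}P\subseteq s}f_P(x)f_P(x').$$
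Hence $\mathcal H_{\kappa_{\mathbb S_b}}$ is spanned by the $f_P$ of weight $|\operatorname{supp}P|\le b$, while $\mathcal H_{\kappa_Q}$ is spanned by all the $f_P$. ∎

### A.2 Proof of Theorem 1 (ii)

We use the binary relative entropy in the form
$$\mathrm{KL}(p\|a)=p\log\frac pa+(1-p)\log\frac{1-p}{1-a}=\int_p^a\frac{z-p}{z(1-z)}\,dz.\tag{4}$$

**Lemma 1.** *Let $(u,v)$ be uniform on the unit sphere of $\mathbb R^{pN}\times\mathbb R^{(1-p)N}$, and let $0<p<a<1$. Then*
$$\mathbb P(\|u\|^2\ge a)\le e^{-N\,\mathrm{KL}(p\|a)/2}\le e^{-N(a-p)^2}.$$

*Proof.* Consider the ellipsoid
$$\frac pa\|u\|^2+\frac{1-p}{1-a}\|v\|^2\le1.$$
On the sphere, the left side decreases with $\|u\|^2$ and equals $1$ at $\|u\|^2=a$. So the ellipsoid contains the event, and also the cone joining the event to the origin. The probability is the fraction of the unit ball filled by this cone. It is therefore at most the product of the semi-axes,
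$$\Big(\frac ap\Big)^{pN/2}\Big(\frac{1-a}{1-p}\Big)^{(1-p)N/2}=e^{-N\,\mathrm{KL}(p\|a)/2}.$$
For the second inequality, use $z(1-z)\le1/4$ in (4). ∎

**The error bound.** Let $N=4^n$. There are $\binom nw3^w$ strings of weight $w$, so $pN$ strings have weight above $b$. Write $H=B(u,v)$ in the normalized Pauli basis, where $u$ collects these high-weight coordinates.

By Appendix A.1, deleting $u$ leaves a function in $\mathcal H_{\kappa_{\mathbb S_b}}$. Since $\rho(x)$ has Hilbert–Schmidt norm $1$, Cauchy–Schwarz gives $\varepsilon_b\le B\|u\|$. Apply Lemma 1 with $a=p+\sqrt{\log(1/\delta)/N}$. If $a\ge1$, then $\|u\|^2\le a$ holds surely.

**The bound on $p$.** Let $\alpha=(b+1)/n\in[3/4,1]$. Then
$$p=\sum_{w\ge\alpha n}\binom nw\Big(\frac34\Big)^w\Big(\frac14\Big)^{n-w}\le e^{-n\,\mathrm{KL}(\alpha\|3/4)}.$$
For $\alpha=1$ this is an equality. For $\alpha<1$, divide each summand by the $\mathrm{Bin}(n,\alpha)$ probability of $w$. The ratio is nonincreasing in $w$ and equals the right side at $w=\alpha n$, which proves the inequality. Finally, $z(1-z)\le3/16$ on $[3/4,1]$, so (4) gives $\mathrm{KL}(\alpha\|3/4)\ge\frac83(\alpha-\frac34)^2$. ∎

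## Appendix B: Proof of Theorem 2

### B.1 Approximation by Planar Projections

The kernel (1) has features $\sqrt{c_\omega}\cos(\omega\cdot x)$ and $\sqrt{c_\omega}\sin(\omega\cdot x)$. Hence there are complex numbers $z_\omega$ with
$$f^*(x)=\operatorname{Re}\sum_\omega a_\omega e^{i\omega\cdot x},\qquad a_\omega=\sqrt{c_\omega}\,z_\omega,\qquad\sum_\omega|z_\omega|^2\le B^2.$$
Frequencies with $q_\omega=0$ have $a_\omega=0$, and we omit them from all sums. Both sampling rules satisfy $\sum_\omega c_\omega/q_\omega\le|\Omega|$, so Cauchy–Schwarz gives
$$\sum_\omega\frac{|a_\omega|}{\sqrt{q_\omega}}\le B\sqrt{|\Omega|}.\tag{5}$$

**Lemma 2.** *There is $\tilde f\in V_D$ with residual $f^*(x)-\tilde f(x)=\operatorname{Re}\sum_\omega a'_\omega e^{i\omega\cdot x}$ such that $Z:=\sum_\omega|a'_\omega|$ satisfies*
$$(\mathbb E Z^k)^{1/k}\le B\sqrt{\frac{k|\Omega|}{eD}}\qquad\text{for every real }k\ge2.$$

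*Proof.* Start with the residual $f^*$ and process the features in order. At step $j$, subtract from the current coefficient of $\omega_j$ its orthogonal projection onto the line $\mathbb Re^{i\beta_j}\subset\mathbb C$. This subtracts a real multiple of the feature $\cos(\omega_j\cdot x+\beta_j)$ from the residual.

If that coefficient has argument $\theta$, its modulus is multiplied by $|\sin(\theta-\beta_j)|$. Under either rule, for every $\theta$,
$$\mathbb E|\sin(\theta-\beta_j)|^k\le\mathbb E\sin^2(\theta-\beta_j)=\tfrac12.$$
Each step selects $\omega$ with probability $q_\omega$, and its frequency and phase are independent of the past. Therefore
$$\mathbb E|a'_\omega|^k\le(1-q_\omega/2)^D|a_\omega|^k.$$
By Minkowski's inequality and $e^{-t}\le1/(et)$ with $t=q_\omega D/k$,
$$(\mathbb EZ^k)^{1/k}\le\sum_\omega|a_\omega|e^{-q_\omega D/(2k)}\le\sqrt{\frac k{eD}}\sum_\omega\frac{|a_\omega|}{\sqrt{q_\omega}}.$$
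Now apply (5). ∎

### B.2 Proof of Theorem 2 (i)

We have $\|f^*-\tilde f\|_\infty\le Z$, and Markov's inequality gives
$$\mathbb P\big(Z\ge B\sqrt{k|\Omega|/D}\big)\le e^{-k/2}.\tag{6}$$
Put $L=\log(1/\delta)$. If $L\ge1/8$, take $k=2\max\{1,L\}\le16L$. With probability at least $1-\delta$, the error is then less than $4B\sqrt{|\Omega|L/D}\le\varepsilon_D$.

If $L<1/8$, then $\delta>7/8$, and one adjustment suffices. By (6) with $k=2$, outside an event of probability at most $1/e+1/2<7/8$ we have
$$Z<B\sqrt{2|\Omega|/D}\qquad\text{and}\qquad|\cos\beta_1|\ge\tfrac12.$$
Let $r=B_{\mathcal X}\omega_{\max}$, let $g$ be the residual viewed as a trigonometric sum on $\mathbb R^d$, and put $h(x)=\cos(\omega_1\cdot x+\beta_1)/\cos\beta_1$. On $\mathcal X$ we have $|g-g(0)|\le rZ$ and $|h-1|\le2r$. Also $|g(0)|\le Z$. Thus $\tilde f+g(0)h\in V_D$ has error at most $3rZ<\varepsilon_D$. ∎

### B.3 Regret of SquareCB

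**The algorithm.** Let $V$ be a space of functions on $\mathcal X$. Let $\phi(x)$ list a basis of $V$ that is orthonormal for the uniform distribution on $\mathcal X$. Bessel's inequality, applied to the indicator of $x$, gives $\|\phi(x)\|^2\le K$. Put
$$\phi_t=\phi(x_t),\qquad A_t=I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad v_t=\sum_{s\le t}y_s\phi_s.$$
As in HTJ, the regression oracle is the Vovk–Azoury–Warmuth forecaster,
$$\hat f_t(x)=\phi(x)^\top\big(A_{t-1}+\phi(x)\phi(x)^\top\big)^{-1}v_{t-1}.$$
HTJ leave its regularizer unspecified, and our choice of basis fixes it.

Let $\hat x_t$ maximize $\hat f_t$, and put $\Delta_t(x)=\hat f_t(\hat x_t)-\hat f_t(x)$. SquareCB plays each $x\ne\hat x_t$ with probability $p_t(x)=1/(K+\gamma\Delta_t(x))$. It plays $\hat x_t$ with the remaining probability, which is at least $1/K$.

**Lemma 3.** *Let $V$ and $f\in V$ be drawn before play begins, with $\dim V\le m$ for a real $m\ge1$ and $\mathbb E\|f-f^*\|_\infty^2\le\varepsilon^2$. Put*
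$$M=m\log(1+KT/m)+(1+\varepsilon)^2+T\varepsilon^2,\qquad\gamma=\sqrt{8KT/M}.$$
*Then*
$$\mathbb E[R_T]\le2\sqrt{mKT\log(1+T/m)}+2\varepsilon\sqrt K\,T.$$

*Proof.* **1. Prediction error.** Write $\hat y_t=\hat f_t(x_t)=\phi_t^\top A_t^{-1}v_{t-1}$ and
$$\Phi_t=v_t^\top A_t^{-1}v_t=\max_w\,(2w^\top v_t-w^\top A_tw).$$
Taking $w=A_t^{-1}v_{t-1}$ in $\Phi_{t-1}$ gives $\Phi_{t-1}\ge v_{t-1}^\top A_t^{-1}v_{t-1}+\hat y_t^2$. Expanding $v_t=v_{t-1}+y_t\phi_t$ in $\Phi_t$ then gives
$$\Phi_t-\Phi_{t-1}\le2y_t\hat y_t-\hat y_t^2+y_t^2\,\phi_t^\top A_t^{-1}\phi_t.$$
Here $y_t^2\le1$ and
$$\phi_t^\top A_t^{-1}\phi_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Sum over $t$. Bound $\Phi_T$ below by taking $w$ to be the coefficient vector of $f$, which has $\|w\|\le\|f\|_\infty\le1+\|f-f^*\|_\infty$. This yields
$$\sum_t\big[(\hat y_t-y_t)^2-(f(x_t)-y_t)^2\big]\le\log\det A_T+(1+\|f-f^*\|_\infty)^2.$$
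By AM–GM on the eigenvalues, $\log\det A_T\le m\log(1+KT/m)$. Each bracket is affine in $y_t$, so replacing $y_t$ by $f^*(x_t)$ preserves its expectation. With $e_t=\hat f_t-f^*$, we obtain $\mathbb E\sum_te_t(x_t)^2\le M$.

**2. One round.** Drop the index $t$, and let $\chi$ be the indicator of $x^*$. The conditional expected regret of the round is
$$\sum_xp(x)\Delta(x)-\Delta(x^*)+\sum_x\big(p(x)-\chi(x)\big)e(x).$$
The first sum is at most $K/\gamma$. By AM–GM, the last is at most
$$\frac\gamma4\sum_xp(x)e(x)^2+\frac1\gamma\sum_x\frac{(p(x)-\chi(x))^2}{p(x)}.$$
The final sum here equals $1/p(x^*)-1\le K+\gamma\Delta(x^*)$. The terms in $\Delta(x^*)$ cancel, and summing over rounds gives
$$\mathbb E[R_T]\le\frac{2KT}\gamma+\frac{\gamma M}4=\sqrt{2KTM}.\tag{7}$$

**3. Constants.** Let $\tau=T/m$. If $\tau\le4K$, concavity gives $\log(1+\tau)\ge\tau/(4K)$. The claimed bound is then at least $T$, so it holds trivially.

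Otherwise $4(1+K\tau)\le4+\tau^2\le(1+\tau)^2$, and hence
$$m\log(1+K\tau)+\log4\le2m\log(1+\tau).\tag{8}$$
By the Euclidean triangle inequality and (8),
$$\sqrt M\le\sqrt{m\log(1+K\tau)+1}+\varepsilon\sqrt{T+1}\le\sqrt{2m\log(1+\tau)}+\varepsilon\sqrt{2T}.$$
Substitute this in (7). ∎

### B.4 Choosing $D$ and the Proof of Theorem 2 (ii)

**Case 1: Full model.** Lemma 3 with $V=\mathcal H_{\kappa_Q}$, $m=4^n$ and $\varepsilon=0$ gives the first term of (2).

**Case 2: RFF model.** Let $D=\lceil\sqrt T\rceil$ and $T\ge4$. Then $\dim V_D\le D+1\le m:=2\sqrt T$, and
$$m\log(1+T/m)=2\sqrt T\log(1+\sqrt T/2)\le\sqrt T\log T.$$
Lemma 2 with $k=2$ allows $\varepsilon=B\sqrt{|\Omega|}\,T^{-1/4}$, so Lemma 3 gives (3). For $T\in\{2,3\}$, the bound (3) exceeds $T$ and is trivial. For all $T\ge2$, (3) is at most the second term of (2).

For $T=1$, we have $R_1\le2r\sum_\omega|a_\omega|\le2rB$ with $r=B_{\mathcal X}\omega_{\max}$, which is again at most that term. Choosing the model with the smaller bound proves (2). ∎

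**Remark (both terms within the RFF family).** Under the spectral rule $V_D\subseteq\mathcal H_{\kappa_Q}$, so $m=4^n$ is valid for every $D$. If $D\ge100B^2|\Omega|T$, Lemma 2 allows $\varepsilon=1/(10\sqrt T)$, and then $(1+\varepsilon)^2+T\varepsilon^2<\log4$. The first term of (2) follows from (7) and (8) when $\tau>4K$, and is trivial otherwise.

## Appendix C: Limitations

- **Finite Spectrum.** Lemma 2 uses the finiteness of $\Omega$, which holds for the quantum kernels in Theorem 2. It does not replace the Rahimi–Recht theorem for continuous spectra.
- **Reward Normalization.** The first term of (2) contains no scale parameter, so it needs a normalization such as $y_t\in[0,1]$. If instead $0\le f^*\le1$ and the noise has conditional variance at most $\sigma^2$, multiply the logarithm in $M$ by $1+\sigma^2$. The same proof then gives Lemma 3 with its first term multiplied by $\sqrt{1+\sigma^2}$.
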